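# Reusing Brownian Paths in the Deep Primal SMP Algorithm: A Sharp Quadratic Sample Size for Uniform Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Brownian paths the epoch-based deep primal SMP algorithm of Wiedermann (2022) needs before its truncated training losses are uniformly close to their expectations. With $m$ stocks, $N$ time steps and the original networks (batch normalization frozen), the algorithm has only order $mN$ real parameters. We prove that its worst-case generalization error on $n$ paths is nevertheless of exact order $\min\{1,\sqrt{mN^2/n}\}$. The upper bound holds in every market. The lower bound holds for $N\ge C\log(2m)$ in every unconstrained market with zero interest rate, identity volatility matrix and bounded market price of risk. It uses only bounded strategies with slopes of order $\sqrt N$. If the market price of risk also vanishes and $n\le cmN^2$, then with high probability some strategy satisfies the optimality conditions on every training path, up to an exponentially small error, and yet loses a fixed amount of expected utility. The slope $\sqrt N$ is critical up to a logarithmic factor. For bounded market coefficients, bounded strategies, weights at most $N$ and slopes in log-wealth at most $c\sqrt{N/\log(nN)}$, the error drops to $O(\sqrt{mN\log(mNn)/n})$.

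## 1 Introduction

Deep learning solvers for portfolio problems replace expectations by averages over simulated paths. The deep primal SMP algorithm of Wiedermann [20], which builds on Davey and Zheng [5], does this for the optimality conditions given by a stochastic maximum principle (SMP). At each of $N$ time points, two small networks map the current wealth to the portfolio and to the integrand of the adjoint equation. Section 5.1 of [20] proposes to draw $n$ paths once and to pass over them in several epochs, partly because the maximum condition is a pathwise statement. In the experiments there, moderate reuse helps, while extreme reuse makes the algorithm diverge. We ask how small $n$ can be before the optimality conditions on the training paths cease to say anything about new paths.

Two lines of research bear on this question. The first concerns controls learned from a fixed sample. Upper bounds go back to [13, 15], and bounds for neural controls are given in [1, 11, 12, 16]. Reppen and Soner [16] also prove that overlearning occurs as the network size tends to infinity. The second line shows that the capacity of a deep or recurrent network can be as large as the number of parameters times the depth [2, 7, 14, 19]. Those constructions pass digits from layer to layer without error, and Gaussian noise between the layers can remove the effect [7]. In the deep primal SMP algorithm with its classical architecture, the networks have fixed size and communicate only through the wealth, in which every position is multiplied by a new Gaussian increment. One might therefore expect the parameter count $mN$ to give the right sample size.

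We show that the right order is $mN^2$, both for uniform convergence of the truncated losses and for the exclusion of spurious solutions. The first lower bound holds in unconstrained markets with $r=0$, $\sigma=I_m$ and bounded market price of risk, and the second when the market price of risk is zero. Both require $N\ge C\log(2m)$. The reason is that a bounded trading rule with slope of order $\sqrt N$ can make the Euler scheme chaotic. Order $N$ digits of each of order $mN$ parameters then affect the terminal wealth. For slightly smaller slopes the scheme is monotone with high probability, and parameter counting is correct up to logarithms. To our knowledge, this is the first lower bound for neural feedback controls on Brownian samples that exceeds the parameter count by the full factor $N$.

Section 2 fixes the setting. The upper bounds are Theorems 3.1 and 3.2. Section 4 constructs the chaotic trading rule and proves the main results, Theorems 4.5 and 4.6. Section 5 concludes.

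**Note.** Our results concern the losses over a parameter set with real entries. We do not claim that a particular optimizer finds the bad parameters (see Remark 4.9).

## 2 The Epoch-Based Algorithm and Its Generalization Error

### 2.1 The Market and the Discrete Scheme

The time horizon and the initial wealth are both $1$. Let $B$ be a standard $m$-dimensional Brownian motion. The interest rate $r$, the volatility matrix $\sigma$ and the market price of risk $\theta$ are progressively measurable for its filtration $(\mathcal F_t)$. We call the market *bounded* if $|r|$, the Euclidean norm $|\theta|$ and the operator norm of $\sigma$ are at most a constant $M\ge1$. We call it *standardized* if, in addition, $r\equiv0$ and $\sigma\equiv I_m$.

The utility function is $U=\log$ or $U(x)=x^{1-\gamma}/(1-\gamma)$ with rational $\gamma\in(0,1)$. As in the code of [20], we set $U=U'=0$ on $(-\infty,0]$. The letters $c,C$ denote positive constants that depend at most on $U$ and $M$ and may change from line to line.

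Let $N\ge2$ and $t_i=i/N$. Write $r_i,\sigma_i,\theta_i$ for the coefficients at $t_i$, and set
$$\Delta B_i:=B(t_{i+1})-B(t_i),\qquad \xi_i:=\sqrt N\,\Delta B_i+\theta_i/\sqrt N .$$
The scheme of [20, Section 3.4] starts from $X_0=1$ and reads
$$
\begin{aligned}
X_{i+1}&=X_i\big(1+r_i/N+N^{-1/2}\pi_i^\intercal\sigma_i\xi_i\big),\\
p_{i+1}&=p_i-N^{-1}\big[(r_i+\pi_i^\intercal\sigma_i\theta_i)p_i+\pi_i^\intercal\sigma_iq_i\big]+q_i^\intercal\Delta B_i .
\end{aligned}\tag{1}
$$
The values $p_0,\pi_0,q_0$ are parameters. For $i\ge1$, the vectors $\pi_i$ and $q_i$ are outputs of separate networks, each with two hidden layers of 11 ReLU neurons. Batch normalization is taken with frozen statistics, so it is absorbed into the affine layers.

In the *classical* architecture the only input is $X_i$, and we write $\pi_i(x)$ for the function computed. In the *semi-recurrent* architecture of [20, Section 5.2], each network also receives the output of its predecessor. Constraints are imposed by squaring the outputs for $\pi_i$ componentwise and subtracting a constant. In all cases the parameter vector $\vartheta$ has dimension $W$ with $cmN\le W\le CmN$.

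In a bounded market, define $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\sum_i\theta_i^\intercal\Delta B_i-\frac1{2N}\sum_i|\theta_i|^2\Big).$$
Under $\mathbb Q$, each $\xi_i$ is standard normal and independent of $\mathcal F_{t_i}$. The Cauchy–Schwarz inequality gives, for every event $E$,
$$\mathbb P(E)^2\le e^{M^2}\mathbb Q(E),\qquad \mathbb Q(E)^2\le e^{M^2}\mathbb P(E).\tag{2}$$

### 2.2 Training on a Fixed Set of Paths

The algorithm aims at two conditions: $p_N=-U'(X_N)$, and $\pi_i$ minimizes $\pi\mapsto\pi^\intercal\sigma_i(p_i\theta_i+q_i)$ over the constraint set. Its pathwise losses, in truncated form, are
$$\ell_N^\vartheta:=\min\{1,|p_N+U'(X_N)|^2\}$$
and, for $i<N$, the truncation $\ell_i^\vartheta$ of $\pi_i^\intercal\sigma_i(p_i\theta_i+q_i)$ to $[-1,1]$. Some truncation is needed. For $U=\log$ and a nonzero constant strategy in a standardized market, $U'(X_N)$ is not square-integrable.

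**Definition 2.1.** Let $\omega_1,\dots,\omega_n$ be independent paths with law $\mathbb P$. The *generalization error* of a Borel set $\Theta\subseteq\mathbb R^W$ is
$$\mathcal E_n(\Theta):=\mathbb E\bigg[\sup_{\vartheta\in\Theta}\ \max_{0\le i\le N}\Big|\frac1n\sum_{j=1}^n\ell_i^\vartheta(\omega_j)-\mathbb E[\ell_i^\vartheta]\Big|\bigg].$$

**Definition 2.2.** Consider the classical architecture without constraints. For $\Lambda\ge0$, let $\Theta(\Lambda)$ consist of all $\vartheta\in[-N,N]^W$ such that $|\pi_i(x)|\le1$ and $|x\,\pi_i'(x)|\le\Lambda$ for all $i$ and almost all $x\in\mathbb R$.

### 2.3 Tools From Empirical Process Theory

We use three published results, whose constants are absolute.

**(T1)** Suppose that membership of a point in a set from a family indexed by $\mathbb R^W$ is given by a fixed Boolean formula in $s$ polynomial inequalities. If these have degree at most $d$ in the point and the index, then the VC dimension of the family is at most $2W\log_2(8eds)$ [9].

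**(T2)** If the subgraphs of a class of $[-1,1]$-valued functions have VC dimension at most $v\ge1$, then the expected uniform deviation of the sample means from the expectations is at most $C\sqrt{v/n}$ [18, Theorems 2.6.7 and 2.14.1].

**(T3)** Let $t^1,\dots,t^k\in[-1,1]^n$ have mutual Euclidean distances at least $a$, and let $\epsilon_j$ be independent random signs. Then $\mathbb E[\max_l\sum_j\epsilon_jt^l_j]\ge c\min\{a\sqrt{\log k},a^2\}$. This is the Sudakov minoration for Bernoulli processes [17, Chapter 5].

The following consequence of (T3) is standard.

**Lemma 2.3.** *For every $\delta\in(0,1]$ there are $d_\delta,c_\delta>0$ with the following property. Let $d\ge d_\delta$, and let $\mathcal L$ be a finite family of at least $e^d$ random variables with values in $[0,1]$. Suppose that $\mathbb E[(\ell-\ell')^2]\ge\delta$ for distinct members. Then, for all $n$,*
$$\mathbb E\Big[\max_{\ell\in\mathcal L}\Big|\frac1n\sum_j\ell(\omega_j)-\mathbb E[\ell]\Big|\Big]\ge c_\delta\min\{1,\sqrt{d/n}\}.$$

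*Proof.* Denote the left-hand side by $e_n$. A mean of $n+1$ terms is the average of its leave-one-out means, so $e_n$ is nonincreasing. We may therefore assume $n\ge8d/\delta^2$, and also $|\mathcal L|=\lceil e^d\rceil$.

By Hoeffding's inequality, the vectors $(\ell(\omega_j))_j$ have mutual distances at least $\sqrt{n\delta/2}$ with probability at least $1-4e^{2d-n\delta^2/2}\ge1/2$. Hence (T3) and symmetrization [18, Lemma 2.3.6] yield
$$c\sqrt{n\delta d}\le\mathbb E\Big[\max_\ell\Big|\sum_j\epsilon_j\ell(\omega_j)\Big|\Big]\le2ne_n+\sqrt n .$$
For large $d_\delta$, the last term is absorbed by the left-hand side. ∎

## 3 Upper Bounds With and Without a Restriction on the Slopes

The first bound adapts the counting argument of Ng and Jordan [15]. Our contribution is to show, in Section 4, that it cannot be improved.

**Theorem 3.1.** *In every market, for both architectures, with or without constraints,*
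$$\mathcal E_n(\mathbb R^W)\le C\sqrt{mN^2/n}.$$

*Proof.* There are fewer than $44N$ neurons. Fix an activation pattern and replace each ReLU by the identity or by zero accordingly. All pre-activations and all of $X_i,p_i,\pi_i,q_i$ become polynomials in $\vartheta$ and the data $(r_j,\sigma_j,\theta_j,\Delta B_j)_j$. One time step multiplies the maximal degree by at most a constant, so the degrees are at most $C^N$. The pattern is the actual one exactly when its pre-activations have the corresponding signs.

The relation $\min\{1,|p+U'(x)|^2\}>t$ defines a fixed semialgebraic set of triples $(x,p,t)$. Treat the index $i$ as one more parameter and take the disjunction over all patterns. The relation $\ell_i^\vartheta>t$ is then a Boolean formula in at most $C^N$ polynomial inequalities of degree at most $C^N$. By (T1), the VC dimension is at most $CWN\le CmN^2$, and (T2) applies. ∎

For smaller slopes we can remove the extra factor $N$. A Gronwall estimate would lose a factor $e^{C\Lambda^2}$ in the dependence of the wealth on the parameters. We avoid this loss by using the order of the real line.

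**Theorem 3.2.** *There are $c_*,C>0$ such that, in every bounded market and for $1\le\Lambda\le c_*\sqrt{N/\log(nN)}$,*
$$\mathcal E_n(\Theta(\Lambda))\le C\sqrt{mN\log(mNn)/n}.$$

*Proof.* Put $\Gamma:=mNn$ and $\eta:=\Gamma^{-L}$, where the constant $L\ge2$ is chosen in Step 2. Note that a small $c_*$ forces $N$ to be large.

*Step 1. A good event for a fixed parameter.* Fix $\vartheta\in\Theta(\Lambda)$ and write the wealth recursion as $X_{i+1}=\Phi_i(X_i)$. Define
$$X_0^\pm:=1,\qquad X_{i+1}^\pm:=\Phi_i(X_i^\pm)\pm\eta^2.$$
Let $\mathcal H_\vartheta$ be the event that, for all $i$:

- (a) $|\xi_i|\le\Gamma$, and $\Phi_i'\ge1/2$ almost everywhere;
- (b) $1/\Gamma\le X_i\le\Gamma$;
- (c) $|X_i^+-X_i^-|\le\eta$.

We claim that $\mathbb Q(\mathcal H_\vartheta^c)\le C/n$. All probabilities in the proof of this claim refer to $\mathbb Q$.

For (a), we have $\mathbb Q(|\xi_i|>\Gamma)\le m/\Gamma^2$. The map $x\mapsto x\pi_i(x)$ is $2\Lambda$-Lipschitz. Its values lie in a fixed subspace of dimension at most $12$, spanned by the output weights and the output bias. If $\mathrm{pr}_i$ is the orthogonal projection onto this subspace, then
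$$\Phi_i'\ge1-M/N-2\Lambda N^{-1/2}|\mathrm{pr}_i\,\sigma_i\xi_i| .$$
The right-hand side is below $1/2$ with probability at most $24e^{-cN/\Lambda^2}\le24/(nN)$, provided $c_*$ is small.

For (b), write $X_{i+1}=X_i(1+y_i)$. Conditionally on $\mathcal F_{t_i}$, the mean and variance of $y_i$ are $O(1/N)$, so $\mathbb E_{\mathbb Q}[X_i^2]\le C$. Since $\Phi_j(0)=0$, condition (a) implies $y_j\ge-1/2$ for all $j$. In that case
$$0<X_i^{-1}\le\prod_{j<i}(1-y_j+2y_j^2).$$
The product is always positive and has expectation at most $C$. By Markov's inequality, the event that (a) holds and (b) fails has probability at most $CN/\Gamma$.

For (c), the difference $D_i:=X_i^+-X_i^-$ satisfies $D_{i+1}=D_i(1+y_i')+2\eta^2$. Here $y_i'$ is conditionally Gaussian with mean $r_i/N$ and standard deviation at most $2M\Lambda/\sqrt N$. From $|1+y|=1+y+2(1+y)^-$ we obtain
$$\mathbb E_{\mathbb Q}\big[|1+y_i'|\,\big|\,\mathcal F_{t_i}\big]\le1+M/N+Ce^{-cN/\Lambda^2}\le1+C/N .$$
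Thus $\mathbb E_{\mathbb Q}|D_i|\le CN\eta^2$, and (c) fails with probability at most $CN^2\eta\le C/n$. This proves the claim. By (2), $\mathbb P(\mathcal H_\vartheta^c)\le C/\sqrt n$.

*Step 2. Simultaneous control of all nearby parameters.* Let $\bar\vartheta\in\Theta(\Lambda)$ satisfy $|\bar\vartheta-\vartheta|_\infty\le\eta^3$, and mark the associated quantities by a bar. For inputs in $[-2\Gamma,2\Gamma]$, all networks are bounded by $\Gamma^C$ and are $\Gamma^C$-Lipschitz in the input and the parameters. These exponents do not depend on $L$.

For large $L$, we therefore have $|\bar\Phi_i-\Phi_i|\le\eta^2$ on $[-2\Gamma,2\Gamma]$ whenever $\mathcal H_\vartheta$ occurs. Since $\Phi_i$ is then increasing, induction shows that both $X_i$ and $\bar X_i$ lie in $[X_i^-,X_i^+]$. In this induction, (b) and (c) keep $\bar X_i$ in $[1/(2\Gamma),2\Gamma]$.

It follows that $|\bar X_i-X_i|\le\eta$, and that the network outputs and the values of $U'$ differ by at most $\Gamma^C\eta$. The recursion for $p$ is affine with coefficient $1+O(1/N)$. Hence $|p_i|\le\Gamma^C$ and $|\bar p_i-p_i|\le\Gamma^C\eta$. For large $L$ we conclude that
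$$|\ell_i^{\bar\vartheta}-\ell_i^\vartheta|\le1/n+2\cdot\mathbf 1_{\mathcal H_\vartheta^c},\qquad 0\le i\le N.\tag{3}$$

*Step 3. A finite net.* Choose an $\eta^3$-net inside $\Theta(\Lambda)$ with at most $\exp(CmN\log\Gamma)$ points. Apply Hoeffding's maximal inequality to the variables $\ell_i^\vartheta$ and $\mathbf 1_{\mathcal H_\vartheta^c}$, where $\vartheta$ runs through the net. Together with (3), this gives
$$\mathcal E_n(\Theta(\Lambda))\le C\sqrt{mN\log\Gamma/n}+2/n+C/\sqrt n.\qquad∎$$

## 4 A Chaotic Trading Rule Leading to Matching Lower Bounds

The construction uses the first increment to divide the paths into order $N$ groups. Each group receives a small perturbation, given by its own vector in $\mathbb R^m$, which we call a seed. Then order $N$ chaotic steps turn exponentially many candidate seeds into almost pairwise independent signs. Finally, a negative sign stops all trading, whereas a positive sign leads to a substantial investment with probability bounded below.

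### 4.1 A Random Folding Map

Throughout this subsection, $\zeta$ is a standard normal variable and all constants are absolute.

**Lemma 4.1.** *For every $x\in\mathbb R$ we have $\mathbb E|x+\zeta|^{-1/2}<1.73$. Moreover, there is $C_0$ such that $\mathbb E|x+s\zeta|^{-1/2}\le C_0(|x|+|s|)^{-1/2}$ for all $(x,s)\ne(0,0)$.*

*Proof.* Centered intervals maximize the Gaussian measure among intervals of a given length. The first expectation is therefore largest at $x=0$, where it equals $1.720\ldots$. This also proves the second claim when $|x|\le|s|$. If $|x|>|s|>0$, the density of $x+s\zeta$ on $[-|x|/2,|x|/2]$ is at most $|s|^{-1}e^{-x^2/(8s^2)}\le C/|x|$. Outside this interval the integrand is at most $(|x|/2)^{-1/2}$. The case $s=0$ is immediate. ∎

Let $\psi$ be the $4$-periodic function with $\psi(y)=y$ on $[-1,1]$ and $\psi(y)=2-y$ on $[1,3]$. Define
$$f(z):=\begin{cases}\psi(9z),&|z|\le9,\\ \operatorname{sgn}(z),&|z|>9.\end{cases}$$
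This function is odd, continuous and bounded by $1$. Its kinks are the points $j/9$ with $j$ odd and $|j|\le81$. An *orbit* is a solution of
$$z_{j+1}=z_j/9+f(z_j)\,\zeta_j,\tag{4}$$
where the $\zeta_j$ are independent copies of $\zeta$. Different orbits are always driven by the same noise. Note that $0$ is an orbit, and so is the negative of an orbit.

On $\mathcal Z:=\{(z,z'):zz'\ne0,\ |z|\ne|z'|\}$, put
$$\mathcal V(z,z'):=v(z,z')+v(z,-z')+v(z,0)+v(z',0),\qquad v(u,u'):=\frac{1+|u|}{|u-u'|^{1/2}} .$$
Then $\mathcal V\ge1$, and the sublevel sets of $\mathcal V$ are compact subsets of $\mathcal Z$.

**Lemma 4.2.** *There are $b,C>0$ such that the following holds for two orbits starting at $(z,z')\in\mathcal Z$. If $G:\mathbb R^2\to[-1,1]$ is measurable and odd in its first variable, then, for all $j$,*
$$\mathbb E[\mathcal V(z_j,z_j')]\le Ce^{-5bj}\mathcal V(z,z')+C,\qquad \big|\mathbb E[G(z_j,z_j')]\big|\le Ce^{-5bj}\mathcal V(z,z').$$

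*Proof. Step 1. Nearby orbits separate.* Consider orbits $u_j,u_j'$ starting at $u\ne u'$, and write $v_j:=v(u_j,u_j')$. Let $a\in[-9,9]$ be the difference quotient of $f$ between $u$ and $u'$. Then $u_1-u_1'=(u-u')(1/9+a\zeta_0)$. In particular, distinct orbits almost surely never meet, and
$$\mathbb E[v_1]\le|u-u'|^{-1/2}\,\mathbb E\big[(1+|u|/9+|\zeta|)\,|1/9+a\zeta|^{-1/2}\big].\tag{5}$$
Lemma 4.1 and the bound $|t|e^{-t^2/2}\le Ce^{-t^2/8}$ show that $\mathbb E[v_1]\le Cv_0$ in all cases.

Suppose that no kink lies strictly between $u$ and $u'$. If $|a|=9$, we use $|\zeta|\le|\zeta\pm1/81|+1/81$ and $\mathbb E|\zeta\pm1/81|^{1/2}\le(0.8+1/81)^{1/2}<0.91$. The expectation on the right of (5) is then at most
$$\tfrac13\big[1.73\,(1+|u|/9+1/81)+0.91\big]\le0.9\,(1+|u|).$$
Otherwise $a=0$ and $|u|\ge9$, and it is at most $3(1.8+|u|/9)\le0.9\,(1+|u|)$. In both cases $\mathbb E[v_1]\le0.9\,v_0$.

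If a kink $\kappa$ lies between $u_j$ and $u_j'$, then
$$v_j\le10|u_j-\kappa|^{-1/2}+|u_j-\kappa|^{1/2}.$$
The continuous function $x\mapsto|x/9-\kappa|+|f(x)|$ tends to infinity with $|x|$. It has no zero, because $9\kappa$ is an odd integer and hence $|f(9\kappa)|=1$. Lemma 4.1 therefore gives $\mathbb E|u_j-\kappa|^{-1/2}\le C$ for $j\ge1$. Also, $\mathbb E|u_j|\le9^{-j}|u|+1$. Summing over the finitely many kinks, we find
$$\mathbb E[v_{j+1}]\le0.9\,\mathbb E[v_j]+C\big(1+3^{-j}|u|^{1/2}\big),\qquad j\ge1 .$$
Iterate this for each of the four terms of $\mathcal V$, and use $|u|^{1/2}\le v(u,0)$. The transition operator $P$ of the pair of orbits on $\mathcal Z$ then satisfies
$$P^j\mathcal V\le C_1\,0.9^j\,\mathcal V+C_1\tag{6}$$
for some constant $C_1$.

*Step 2. A symmetric part of the transition law.* Let $\mathcal C:=\{\mathcal V\le4C_1\}$. Choose $l\ge2$ such that $C_1\,0.9^l\le1/4$ and such that $9^{-(l-2)}\mathcal C$ lies in the open set $\mathcal O:=\mathcal Z\cap(-1/9,1/9)^2$. We claim that there is $\alpha\in(0,1]$ with the following property. From every starting point in $\mathcal C$, the law of $(z_l,z_l')$ dominates a measure of mass $\alpha$ that is invariant under $(u,u')\mapsto(-u,u')$.

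With zero noise, (4) is division by $9$. By compactness, sufficiently small values of the first $l-2$ noise variables take all of $\mathcal C$ into a fixed compact set $\mathcal C'\subset\mathcal O$. This event has positive probability.

It remains to consider two steps from $(z,z')\in\mathcal C'$, with noise $\zeta,\zeta'$. By oddness we may assume $z,z'>0$. The first step leads to $(1/9+9\zeta)(z,z')$. There is $t>0$, depending only on $\mathcal C'$, such that both coordinates exceed $9$ when $\zeta\ge t$. In that case the second step leads to
$$(1/81+\zeta)(z,z')+\zeta'(1,1).$$
This is an affine bijection of $(\zeta,\zeta')$ with determinant $z-z'$, and $|z-z'|$ is less than $1$ and bounded away from $0$. The image of $\{\zeta\ge t\}$ thus contains one of the two squares $[-1,1]\times\pm[t+2,t+4]$. On that square the density is bounded below, uniformly over $\mathcal C'$. Both squares have the required symmetry, which proves the claim.

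*Step 3. Contraction on odd functions.* The operator $P$ preserves oddness in the first variable. Put $\beta:=\alpha/(2C_1)$, and suppose that $G$ is odd in the first variable with $|G|\le1+\beta\mathcal V$. On $\mathcal C$, the symmetric part from Step 2 contributes nothing to $P^lG$. Hence, by (6),
$$|P^lG|\le1-\alpha+\beta(\mathcal V/4+C_1)\le(1-\alpha/2)(1+\beta\mathcal V).$$
Outside $\mathcal C$ we have $\beta\mathcal V\ge2\alpha$, and so
$$|P^lG|\le1+\beta\mathcal V/2\le\frac{1+\alpha}{1+2\alpha}\,(1+\beta\mathcal V).$$
Iteration gives the second assertion. The first follows from (6), after decreasing $b$ if necessary. ∎

### 4.2 Construction of the Strategies

From now on the market is standardized and unconstrained. We assume $N\ge C_*\log(2m)$ with a sufficiently large constant $C_*$. Thus $N$ is large, and polynomial factors in $m$ and $N$ can be absorbed into bounds of the form $e^{-cN}$. In this subsection we work under $\mathbb Q$. Let $e_1$ be the first unit vector and $\zeta_i:=e_1^\intercal\xi_i$. Set
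$$R:=\lfloor N/200\rfloor,\qquad\rho:=e^{-bR},\qquad\varepsilon:=e^{-50R}.$$

Let $I_1,\dots,I_R$ be disjoint open intervals, each of standard Gaussian measure $1/R$, and put $\phi_g(z):=\min\{1,\operatorname{dist}(z,I_g^c)\}$. Let $\mathcal W$ be a maximal $\rho^2$-separated subset of the ball $\{|w|\le\rho\}$ in $\mathbb R^m$. A volume comparison gives
$$|\mathcal W|\ge\rho^{-m}=e^{bmR}.\tag{7}$$
Fix $a_*\in(0,1)$ with $\mathbb E|1+a_*\zeta|^{1/2}<1$. This is possible because $|1+y|^{1/2}\le1+y/2-y^2/8+C|y|^3$ on $\mathbb R$. The absolute constants $A,\lambda\ge1$ will be chosen in Lemmas 4.3 and 4.4, respectively.

For seeds $\mathbf w=(w_1,\dots,w_R)$, define an auxiliary chain by $z_0=0$ and $z_{i+1}=a_iz_i+f_i(z_i)^\intercal\xi_i$, where
$$
(a_i,f_i(z)):=\begin{cases}
(1,\ e_1),&i=0,\\
(1,\ \phi_i(z)\,w_i),&1\le i\le R,\\
(1/9,\ f(z)\,e_1),&R<i\le2R,\\
(1,\ a_*\operatorname{sgn}(z)(|z|-A)^+e_1),&2R<i\le3R.
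\end{cases}
$$
The last phase brings exceptionally large values back without moving typical ones. Let $Y^{g,w}$ be the value of $z_{3R+1}$ when $w_g=w$ and all other seeds are zero. Write $\mathbb Q_g:=\mathbb Q(\,\cdot\mid\zeta_0\in I_g)$, with expectation $\mathbb E_g$.

**Lemma 4.3.** *The constant $A$ can be chosen such that the following holds. For all $g$, all distinct $w,w'\in\mathcal W$ and all $G$ as in Lemma 4.2,*
$$\big|\mathbb E_g[G(Y^{g,w},Y^{g,w'})]\big|\le CR\rho,\qquad\mathbb Q_g\big(1/A\le|Y^{g,w}|\le A\big)\ge0.9 .$$

*Proof.* At time $R+1$, the two chains are at
$$y=\zeta_0+\phi_g(\zeta_0)\,w^\intercal\xi_g,\qquad y'=\zeta_0+\phi_g(\zeta_0)\,w'^\intercal\xi_g .$$
The $\mathbb Q_g$-density of $\zeta_0$ is at most $R$ times the standard normal density. Outside an event of probability $CR\rho$, we thus have $\phi_g(\zeta_0)\ge\rho$ and $\rho\le|\zeta_0|\le1/\rho$.

Given such a $\zeta_0$, the variables $y$, $y'$ and $y+y'$ are Gaussian with mean of modulus at least $\rho$. The variable $y-y'$ is Gaussian with standard deviation at least $\rho^3$. By Lemma 4.1 and Markov's inequality, outside a further event of probability $C\rho$, all four have modulus at least $\rho^5$, and $|y|,|y'|\le2/\rho$. In this case $\mathcal V(y,y')\le C\rho^{-4}$.

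The maps of the last phase are odd. Averaging over their noise therefore turns $G$ into another function that is bounded by $1$ and odd in the first variable. Since $e^{-5bR}=\rho^5$, Lemma 4.2 gives the first claim.

Whenever $\mathcal V(y,y')\le C\rho^{-4}$, the same lemma bounds the conditional expectation of $|z_{2R+1}|^{-1/2}+|z_{2R+1}|^{1/2}$ by a constant independent of $A$. Hence $|z_{2R+1}|\in[1/A,A]$ outside an event of probability $CA^{-1/2}+CR\rho$. Such values do not move in the last phase, so a large $A$ gives the second claim. ∎

We now translate the chain into a strategy. Put $\varepsilon_{3R+1}:=\varepsilon$ and $\varepsilon_i:=a_i\varepsilon_{i+1}$ for $i\le3R$. Let
$$\bar\varepsilon:=(A+2)\varepsilon,\qquad J:=[1-\bar\varepsilon,\ 1+\varepsilon/(2A)].$$
For $\mathbf w\in\mathcal W^R$ define
$$
\pi_i^{\mathbf w}(x):=\begin{cases}\sqrt N\,\varepsilon_{i+1}\,f_i\big((x-1)/\varepsilon_i\big),&i\le3R,\\[2pt] \min\{1,\lambda\sqrt N\operatorname{dist}(x,J)\}\,e_1,&i>3R,\end{cases}\tag{8}
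$$
where for $2R<i\le3R$ the coefficient of $e_1$ is truncated to $[-1,1]$. We denote the resulting wealth by $X^{\mathbf w}$.

All these functions have norm at most $1$, have slopes $O(\sqrt N)$, and are constant on both sides of $[0,2]$. Outside the phase $R<i\le2R$ they have at most four kinks, so four neurons per layer suffice.

For that phase, let $S(y):=\psi(9y)$ on $[-1,1]$ and $S(y):=\operatorname{sgn}(y)$ elsewhere. The identity $\psi(9\psi(z))=\psi(9z)$ gives $f(z)=S(S(z/9))$. With $S_i(y):=\varepsilon_iS(y/\varepsilon_i)$, we thus have
$$\pi_i^{\mathbf w}(x)=9\sqrt N\,S_i\big(S_i((x-1)/9)\big)\,e_1.$$
The function $S_i$ has ten kinks and is an affine combination of ten ReLUs with bounded coefficients. Consequently, (8) is realized by the networks of Section 2.1 with weights $O(\sqrt N)$. Together with $q_i\equiv0$ and $|p_0|\le1$, it defines an element of $\Theta(C\sqrt N)$.

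**Lemma 4.4.** *For a suitable $\lambda$, there is an event $\mathcal G$, determined by $\xi_0,\dots,\xi_{3R}$, with $\mathbb Q(\mathcal G^c)\le e^{-cN}$ and the following properties. For all $g$ and all $\mathbf w\in\mathcal W^R$, on $\mathcal G\cap\{\zeta_0\in I_g\}$:*

*(i) if $Y^{g,w_g}\le0$, then $|X_N^{\mathbf w}-1|\le\bar\varepsilon$;*

*(ii) if $1/A\le Y^{g,w_g}\le A$, then $\mathbb Q(X_N^{\mathbf w}\ge1+c\mid\xi_0,\dots,\xi_{3R})\ge c$.*

*Proof. Step 1. The event $\mathcal G$.* Let $\Pi_i:=\prod_{j<i}20(1+|\zeta_j|)$. Define $\mathcal G$ by the three conditions
$$\max_{1\le i\le R}\rho|\xi_i|<1,\qquad\Big(1+\sum_{i\le2R}|\zeta_i|\Big)\prod_{2R<i\le3R}|1+a_*\zeta_i|\le1,\qquad\Pi_{3R+1}\le e^{15R}.$$
The first fails with probability at most $Rm\rho^2$. The second fails with probability at most $C\sqrt R\,e^{-cR}$, by Markov's inequality for the square root. The third fails with probability at most $36^{3R+1}e^{-15R}$. Hence $\mathbb Q(\mathcal G^c)\le e^{-cN}$.

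Suppose that $\mathcal G$ occurs and $\zeta_0\in I_g$. By the first condition, step $g$ does not move the chain out of $I_g$. The other seeds therefore have no effect, and $z_{3R+1}=Y^{g,w_g}$. Moreover, $|z_{2R+1}|\le1+\sum_{i\le2R}|\zeta_i|$, and in the last phase
$$(|z_{i+1}|-A)^+\le(|z_i|-A)^+\,|1+a_*\zeta_i|.$$
The second condition thus gives $|Y^{g,w_g}|\le A+1$.

*Step 2. Comparison with the wealth.* We omit the superscript $\mathbf w$ and put $\tilde z_i:=(X_i-1)/\varepsilon_i$. As long as the truncation in (8) is inactive,
$$\tilde z_{i+1}=a_i\tilde z_i+(1+\varepsilon_i\tilde z_i)\,f_i(\tilde z_i)^\intercal\xi_i .$$
On $\mathcal G$, the map $z\mapsto f_i(z)^\intercal\xi_i$ is $9(1+|\zeta_i|)$-Lipschitz and has modulus at most $(1+|\zeta_i|)(1+|z|)$. We show by induction that
$$1+|\tilde z_i|\le\Pi_i,\qquad|\tilde z_i-z_i|\le\varepsilon\Pi_i^2,\qquad i\le3R+1 .$$
Suppose these bounds hold at $i$. Since $\sqrt N\varepsilon\Pi_i\le1$, the truncation is inactive and $|\varepsilon_i\tilde z_i|\le1$. It follows that $1+|\tilde z_{i+1}|\le3(1+|\zeta_i|)\Pi_i$ and $|\tilde z_{i+1}-z_{i+1}|\le11(1+|\zeta_i|)\varepsilon\Pi_i^2$, which closes the induction.

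With $i_0:=3R+1$, we obtain $|\tilde z_{i_0}-Y^{g,w_g}|\le e^{-20R}$. In case (i), this gives $X_{i_0}\in J$. No further trading takes place, so (i) holds. In case (ii), it gives
$$1<X_{i_0}\le1+\bar\varepsilon,\qquad\operatorname{dist}(X_{i_0},J)\ge\bar\varepsilon/D,\qquad\text{where }D:=4A(A+2).\tag{9}$$
For the rest of the proof, we condition on $\xi_0,\dots,\xi_{3R}$ and assume (9).

*Step 3. Escape from $J$.* Let $u_i:=|X_i-1|$ and $\tau:=\inf\{i>i_0:u_i<2\bar\varepsilon\}$. For $i_0\le i<\tau$ we have $\operatorname{dist}(X_i,J)\ge u_i/D$. Conditionally on the past, $X_{i+1}-1$ is then Gaussian, with mean of modulus $u_i$ and standard deviation at least $|X_i|s_i$, where
$$s_i:=\min\{N^{-1/2},\lambda u_i/D\}.$$
Since $u_i+|X_i|\ge1$, we have $u_i+|X_i|s_i\ge s_i$. Put $h_i:=\mathbb E_{\mathbb Q}[u_i^{-1/2}\mathbf 1_{\{\tau\ge i\}}]$ and $\delta:=C_0\sqrt{D/\lambda}$. Lemma 4.1 gives $h_{i+1}\le\delta h_i+C_0N^{1/4}$.

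Choose $\lambda$ so large that $2\delta\sqrt{2D}\le1/8$. Then $\delta\le1/2$, and
$$h_i\le\delta^{\,i-i_0}\sqrt{D/\bar\varepsilon}+2C_0N^{1/4}.$$
Consequently,
$$\mathbb Q(\tau\le N)\le\sqrt{2\bar\varepsilon}\sum_{i_0<i\le N}h_i\le2\delta\sqrt{2D}+CN^{5/4}\sqrt{\bar\varepsilon}\le1/4 .$$
For $i\ge N/2$, the first term in the bound on $h_i$ is at most $C2^{-N/4}e^{N/8}\le1$. Thus $h_i\le CN^{1/4}$. By Markov's inequality, with probability at least $1/2$ we have both $\tau>i$ and $u_i\ge cN^{-1/2}$. On this event $|\pi_i|\ge c$. Hence
$$\frac1N\sum_{i_0\le i<N}\mathbb E_{\mathbb Q}|\pi_i|^2\ge c.\tag{10}$$

*Step 4. The terminal wealth.* The wealth is a $\mathbb Q$-martingale, and $|\pi_i|^2\le2X_i^2|\pi_i|^2+2(X_i-1)^2$. By orthogonality of the increments, the left-hand side of (10) is at most $4\,\mathbb E_{\mathbb Q}[(X_N-1)^2]$. Since $|\pi_i|\le1$, we also have $\mathbb E_{\mathbb Q}[(X_N-1)^4]\le C$.

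Hölder's inequality now gives $\mathbb E_{\mathbb Q}|X_N-1|\ge c$. The mean of $X_N-1$ is positive by (9), so $\mathbb E_{\mathbb Q}[(X_N-1)^+]\ge c/2$. The Paley–Zygmund inequality proves (ii). ∎

### 4.3 Spurious Solutions and the Exact Generalization Error

Our first main result concerns the market with $\theta\equiv0$. Here it is optimal to hold only the bond, and the value of the problem is $V=U(1)$.

**Theorem 4.5.** *Consider the unconstrained market with $r\equiv0$, $\theta\equiv0$ and $\sigma\equiv I_m$. There are $c,C>0$ such that the following holds for $N\ge C\log(2m)$ and $n\le cmN^2$. With probability at least $1-e^{-cN}$ over the training paths, there is $\vartheta\in\Theta(C\sqrt N)$ with these properties:*

*(i) On every training path, the maximum condition holds exactly at all time points, and*
$$|p_N+U'(X_N)|\le e^{-cN},\qquad|U(X_N)-V|\le e^{-cN}.$$

*(ii) On an independent path, with $\vartheta$ held fixed,*
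$$\mathbb E[\ell_N^\vartheta]\ge c,\qquad\mathbb E[U(X_N)]\le V-c .$$

*Proof.* Here $\mathbb P=\mathbb Q$. We use (8) with $p_0=-1$ and $q_i\equiv0$. Then $p_i\equiv-1=-U'(1)$ and $p_i\theta_i+q_i\equiv0$, so the maximum condition holds.

*Step 1. Choosing a seed for each group.* Assign a training path to group $g$ if its $\zeta_0$ lies in $I_g$. We may assume $n\le bmR^2/12$. By Chernoff's bound, with probability at least $1-R\,2^{-bmR/2}$, every group has at most $bmR/2$ members.

Condition on such an assignment and fix a group $g$ with $k$ members. They are independent with law $\mathbb Q_g$. Consider
$$Z:=\sum_{w\in\mathcal W}\ \prod_{j\text{ in group }g}\big(1-\operatorname{sgn}Y^{g,w}(\omega_j)\big).$$
Apply Lemma 4.3 to $G(y,y')=\operatorname{sgn}y$ and to $G(y,y')=\operatorname{sgn}y\operatorname{sgn}y'$. With $\eta:=CR\rho$, we obtain
$$\mathbb E[Z]\ge|\mathcal W|(1-\eta)^k,\qquad\mathbb E[Z^2]\le|\mathcal W|^2(1+3\eta)^k+|\mathcal W|\,4^k .$$
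We have $k\eta\le e^{-cN}$, and (7) gives $4^k/|\mathcal W|\le e^{-0.3\,bmR}$. Therefore
$$\mathbb P(Z>0)\ge\frac{\mathbb E[Z]^2}{\mathbb E[Z^2]}\ge\frac{(1-\eta)^{2k}}{(1+3\eta)^k+4^k/|\mathcal W|}\ge1-e^{-cN}.$$
If $Z>0$, some $w_g\in\mathcal W$ satisfies $Y^{g,w_g}\le0$ on all paths of the group.

*Step 2. The training paths.* By a union bound, with probability at least $1-e^{-cN}$, such a seed exists for every group and all training paths lie in $\mathcal G$. For the resulting $\mathbf w$, Lemma 4.4 (i) gives $|X_N-1|\le\bar\varepsilon$ on every training path. This proves (i).

*Step 3. A new path.* Fix any $\mathbf w\in\mathcal W^R$. Lemma 4.3 with $G(y,y')=\operatorname{sgn}(y)\mathbf 1_{\{1/A\le|y|\le A\}}$ shows that $\mathbb Q_g(1/A\le Y^{g,w_g}\le A)\ge0.4$ for every $g$. By Lemma 4.4 (ii), there is a constant $c_1>0$ with $\mathbb P(X_N\ge1+c_1)\ge c_1$. This gives the bound on $\mathbb E[\ell_N^\vartheta]$.

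Strict concavity, together with $U'(1)=1$ and $U(1)\ge0$, yields for all $x\in\mathbb R$
$$U(x)\le U(1)+(x-1)-c\,\mathbf 1_{\{x\ge1+c_1\}}+(1-x)\mathbf 1_{\{x\le0\}}.$$
Since $|\pi_i|\le1$, we have $\mathbb E[X_N]=1$, $\mathbb E[X_N^2]\le e$ and $\mathbb P(X_N\le0)\le Ne^{-N/2}$. Taking expectations, and applying the Cauchy–Schwarz inequality to the last term, proves (ii). ∎

The same strategies determine the generalization error for every sample size. The market price of risk may now be nonzero and path dependent.

**Theorem 4.6.** *There are $c,C>0$ such that the following holds in every standardized, unconstrained market, for all $N\ge C\log(2m)$ and $n\ge1$:*
$$c\min\Big\{1,\sqrt{\tfrac{mN^2}n}\Big\}\le\mathcal E_n\big(\Theta(C\sqrt N)\big)\le\mathcal E_n(\mathbb R^W)\le C\min\Big\{1,\sqrt{\tfrac{mN^2}n}\Big\}.\tag{11}$$
*Here $\mathbb R^W$ may refer to either architecture. Moreover, for every $\Lambda\ge0$,*
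$$\mathcal E_n(\Theta(\Lambda))\ge c\min\{1,\sqrt{mN/n}\}.\tag{12}$$

*Proof.* The last inequality in (11) follows from Theorem 3.1 and the boundedness of the losses. The middle one holds because the semi-recurrent architecture contains the classical one.

*Step 1. Many separated strategies.* Each $\mathbf w\in\mathcal W^R$ differs from at most $2^R|\mathcal W|^{R/2}$ seed vectors in fewer than $R/2$ entries. By (7), a greedy selection therefore gives at least $e^{bmR^2/4}$ seed vectors, any two of which differ in at least $R/2$ entries.

Let $\mathbf w,\mathbf w'$ be two of them, and suppose $w_g\ne w_g'$. Write $Y:=Y^{g,w_g}$ and $Y':=Y^{g,w_g'}$. Lemma 4.3 gives $\mathbb Q_g(Y'\le0)\ge1/2-CR\rho$, and hence
$$\mathbb Q_g(1/A\le|Y|\le A,\ Y'\le0)\ge0.4-CR\rho .$$
Apply the lemma once more, with $G(y,y')=\operatorname{sgn}(y)\mathbf 1_{\{1/A\le|y|\le A,\ y'\le0\}}$. This yields
$$\mathbb Q_g(1/A\le Y\le A,\ Y'\le0)\ge0.19 .$$
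This bound holds for at least half of the indices $g$. Lemma 4.4, followed by (2), therefore gives
$$\mathbb P\big(X_N^{\mathbf w}\ge1+c,\ |X_N^{\mathbf w'}-1|\le\bar\varepsilon\big)\ge c.\tag{13}$$

*Step 2. The first inequality in (11).* Take $p_0=0$ and $q_i\equiv0$. Then $p_N=0$ and $\ell_N=\min\{1,U'(X_N)^2\}$. On the event in (13), the losses of the two strategies differ by at least a positive constant. Lemma 2.3 applies with $d=bmR^2/4$.

*Step 3. Proof of (12).* By a random choice and Hoeffding's inequality, there are at least $e^{cmN}$ vectors $s=(s_0,\dots,s_{N-1})\in\{\pm1\}^{mN}$ whose mutual inner products have modulus at most $mN/2$. For each of them take $\pi_i\equiv0$, $p_0=-1$ and $q_i\equiv s_i/\sqrt m$. These parameters lie in $\Theta(0)$.

The residuals $p_N+U'(X_N)=\sum_iq_i^\intercal\Delta B_i$ are jointly Gaussian and standard, with correlations in $[-1/2,1/2]$. The mean squared difference of two of the losses $\ell_N$ is a continuous, positive function of the correlation on this interval. It is therefore bounded below, and Lemma 2.3 applies with $d=cmN$. ∎

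**Remark 4.7.** The range of $n$ in Theorem 4.5 is optimal up to a constant. By Theorem 3.1 and Markov's inequality, a parameter with properties (i) and (ii) exists with probability at most $C\sqrt{mN^2/n}$. By (12), Theorem 3.2 is sharp up to its logarithm. If $m$ and $n\ge mN^2$ are polynomial in $N$, the transition between the two rates takes place between the slopes $c\sqrt{N/\log N}$ and $C\sqrt N$.

Estimate (13) concerns the wealth alone. Hence the lower bound in (11) also holds for sample averages of $U(X_N)$, truncated to $[U(1)-1,U(1)+1]$. It is thus relevant to methods that optimize a terminal criterion directly, as in [4, 16].

**Remark 4.8.** The closest earlier lower bounds are those in [2, 7, 14] and the memorization result [19], which use noiseless computation between the layers. Imitating such a computation in (1) by prescribing the increments would give no information about paths drawn from the Wiener measure. The logarithmic dependence on the sequence length in [7] concerns networks whose outputs are averaged over the noise. In epoch-based training the noise is drawn once and kept, and our seeds are fitted to that draw. In contrast to [16], the size of each hidden layer stays fixed.

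Several ingredients of our proof are borrowed. Lyapunov functions for pairs of orbits that blow up on the diagonal come from the theory of stochastic flows [3, 6]. The weighted norm in Step 3 of Lemma 4.2 is that of Hairer and Mattingly [10]. Choosing one seed per group is the idea of two-level hashing [8].

**Remark 4.9.** Our construction uses exponentially small scales, so it requires a precision that grows linearly with $N$. This is unavoidable. If each parameter has only $k$ bits, Hoeffding's maximal inequality bounds the error by $C\sqrt{mNk/n}$. Our constants are also too large for the values $N\le50$ used in [20], and the theorems do not explain the divergence observed there with 64 paths. Finally, [20] estimates the utility of the trained strategy on fresh paths. That estimate would reveal the loss in Theorem 4.5.

## 5 Conclusion

We have determined how far the reuse of paths in the deep primal SMP algorithm can be pushed while its truncated losses remain uniformly reliable. In standardized, unconstrained markets with $N\ge C\log(2m)$, a small accuracy $\delta$ requires order $mN^2/\delta^2$ distinct paths. This number suffices in every market and for both architectures. For a fixed training budget, the number of epochs compatible with such a guarantee therefore decreases like $N^{-2}$. Checking the optimality conditions path by path does not remove the obstacle, as Theorem 4.5 shows. For the classical architecture in bounded markets, the restrictions of Definition 2.2 with a slope slightly below $\sqrt N$ restore a sample size that is linear in $N$ up to logarithms. We leave open whether the remaining logarithmic gap in the critical slope can be closed.
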